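# The Memory Cost of Order-Preserving Dynamic Max-Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deplano, Franceschelli and Giua gave two protocols by which anonymous agents track the maximum of their inputs. One stores a single variable and has error of order $\Delta/T$ after $T$ steps on graphs of diameter at most $\Delta$. The other stores $\Delta+1$ variables and is exact. We ask what can be achieved in between. We consider all time-invariant protocols that, like these two, are order-preserving, and we measure their worst error from step $T>\Delta$ on, with constant inputs and arbitrary initial states in $[0,1]$. In this class no protocol with $m\le\Delta$ variables is exact, and for $m=\Delta$ the optimal error is exactly $\frac12\binom{T}{\Delta}^{-1}$. For $T\ge2\Delta$, an error $\varepsilon\le1/16$ requires and is achieved with $\Theta(\min\{\Delta,\lceil\log(1/\varepsilon)/\log(T/\Delta)\rceil\})$ variables. For protocols that also commute with a common shift of inputs and states, we find the order of this number for every $T>\Delta$. We also prove that their optimal error, for fixed $m\le\Delta$ and $T\to\infty$, is asymptotic to $\frac12\big(m(\Delta+1-m)/T\big)^m$. The upper bounds come from two new protocols, one of which we apply to size estimation.

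**Index Terms**—Dynamic consensus, order-preserving systems, lower bounds, anonymous networks, network size estimation.

## I. Introduction

A network that tracks the largest of its inputs has two conflicting tasks. It must hold a value long enough to deliver it to distant agents, and it must forget that value once no input supports it.

Deplano, Franceschelli and Giua [1] resolve the conflict in two ways. In their approximate protocol (ADMC), one variable decays by $\alpha$ at each hop. The steady-state error is at most $\alpha\Delta$, and forgetting a unit offset takes $1/\alpha$ steps. In their exact protocol (EDMC), values travel down a pipeline of $\Delta+1$ variables and drop off its end.

Both protocols are *order-preserving*: raising a state or an input never lowers a later state. Both also commute with adding a constant to all states and inputs. Together these properties ensure that a perturbation is never amplified. They are obtained without counters, pointers or restarts. We ask what each additional variable buys in a protocol of this kind, and whether the long pipeline is needed.

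**Literature review.** Bin and Parisini [2] give a one-variable scheme that trades exactness against uniform convergence. Later protocols improve accuracy by switching the decay rate online [3], by dual variables on the edges [4], or by continuous-time dynamics [5]. Exact tracking of inputs from a finite set is possible with pointers and reset messages [6], and timers solve a related problem on dynamic graphs [7]. Pointers, timers, dual variables and switching gains generally destroy order preservation. Our lower bounds do not restrict protocols that use them in this way. We know of no earlier lower bound on the number of variables of an order-preserving max-consensus protocol.

A similar hold-and-forget task is the maximum over a sliding window with slack, whose bit complexity is studied in [8]. Bit counting does not apply to real variables, so our bounds rest on their order instead. We borrow two ideas. One is that a chain of equal lags is the best positive linear approximation of a delay, in the sense of Aldous and Shepp [9]. The other is the binomial recursion of the egg-dropping puzzle [10].

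**Main contribution.** In the setting of Section III we prove the following.

- Two new protocols have errors that decrease exponentially in the number $m$ of variables and as $T^{-m}$ in the time $T$, respectively (Theorems 1 and 2).
- Every order-preserving protocol, continuous or not, obeys a binomial lower bound (Theorem 3). The bound is attained for $m=\Delta$, and for $m=1$ when $\Delta$ divides $T$. In particular, no variable of EDMC can be spared.
- For order-preserving protocols that commute with shifts, we find the exact leading term of the optimal error as $T\to\infty$ with $m$ and $\Delta$ fixed (Theorem 4).
- For $\varepsilon\le1/16$ we determine the necessary memory up to universal constant factors. This holds for all $T>\Delta$ in the smaller class and for $T\ge2\Delta$ in the larger one (Theorem 5 and Corollary 3).

## II. Order-Preserving Open Systems

Agents communicate synchronously over a connected undirected graph $\mathcal G=(V,E)$ of diameter $\delta$. Agent $i$ has neighbors $\mathcal N^i$, input $u^i_k\in[0,1]$, state $x^i_k=(x^{i1}_k,\dots,x^{im}_k)\in[0,1]^m$ and output $y^i_k$. Vectors are compared componentwise, and $\mathbf 1$ is the all-ones vector.

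As in [1], agents may join or leave, and an arriving agent sets all its variables to its input. We study the period between two changes of the network. It starts at $k=0$ from arbitrary states.

**Definition 1.** An *order-preserving protocol with $m$ variables* has the form
$$x^i_{k+1}=f\big(x^i_k,(x^j_k)_{j\in\mathcal N^i},u^i_k\big),\qquad y^i_k=h(x^i_k).\tag{1}$$
Here $f$ takes values in $[0,1]^m$, $h$ is real-valued, and both are nondecreasing in every scalar argument. There is one map $f$ for each degree, and neighbors are listed in any order.

The protocol is *topical* if $f$ and $h$ extend to nondecreasing maps of real arguments such that adding a constant to all arguments adds it to every component of the value. ∎

Among maps that commute with such shifts, the order-preserving ones are exactly those that are nonexpansive in the sup norm [11]. Both ADMC and EDMC are topical.

## III. Problem Statement

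Let $\bar u_k=\max_i u^i_k$ and $e_k=\max_i|y^i_k-\bar u_k|$. Throughout, $T>\Delta\ge1$ are integers and $\tau=T/\Delta$.

**Definition 2.** A protocol is *$(\Delta,T,\varepsilon)$-accurate* if $e_k\le\varepsilon$ for all $k\ge T$, on every graph with $\delta\le\Delta$, for all constant inputs in $[0,1]$ and all initial states in $[0,1]^m$. ∎

The protocol may be designed for the given $\Delta$ and $T$. For instance, EDMC is $(\Delta,\Delta+1,0)$-accurate.

**Problem 1.** Find the infimum $\varepsilon_{\rm op}(m,\Delta,T)$ of the errors of order-preserving protocols with $m$ variables. Find also the least number $m_{\rm op}(\Delta,T,\varepsilon)$ of variables that allows error $\varepsilon$. The same quantities for topical protocols are denoted $\varepsilon_{\rm top}$ and $m_{\rm top}$. ∎

For time-varying inputs we use the hypothesis of [1].

**Assumption 1.** $|u^i_{k+1}-u^i_k|\le\Pi$ for all $i$ and $k$. ∎

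Under Assumption 1, every topical $(\Delta,T,\varepsilon)$-accurate protocol satisfies
$$e_k\le\varepsilon+T\Pi\qquad(k\ge T,\ \delta\le\Delta).\tag{2}$$
To see this, compare its last $T$ steps with a run from the same states in which the inputs are frozen at $u_k$. The inputs of the two runs differ by at most $T\Pi$. By induction so do the states, and hence the outputs.

All results transfer to min-consensus through $u\mapsto1-u$.

## IV. Dynamic Max-Consensus Protocols

We give two protocols. The *Relaxed* protocol (RDMC) suits short convergence times, and the *Cascade* protocol (CDMC) suits very small memories. In both, each agent first computes
$$X^{i0}_k=u^i_k,\qquad X^{i\ell}_k=\max_{j\in\mathcal N^i\cup\{i\}}x^{j\ell}_k\quad(1\le\ell\le m).$$

### A. Relaxed Consensus

> **Protocol 1: Relaxed Dynamic Max-Consensus (RDMC)**
>
> *Parameter:* $\eta\in(0,1]$. *Output:* $y^i_k=x^{im}_k$.
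>
> *Update, for $\ell=1,\dots,m$:*
> $$x^{i\ell}_{k+1}=\max\big\{u^i_k,\ (1-\eta)X^{i\ell}_k+\eta X^{i,\ell-1}_k\big\}.$$

This protocol is topical. For $\eta=1$ and $m=\Delta+1$ it is EDMC, apart from the comparison with the agent's own input. For $\eta<1$ values advance slowly, so a short pipeline can imitate a long one.

**Theorem 1 (RDMC Protocol: Tracking Error).** Under Assumption 1, for every agent $i$ and every $k\ge\delta+1$,
$$-(\delta+1)\Pi-\Pr[\mathrm{Bin}(\delta,\eta)\ge m]\ \le\ y^i_k-\bar u_k\ \le\ \frac{m\Pi}{\eta}+\Pr[\mathrm{Bin}(k,\eta)<m].$$

*Proof:* See the Appendix. ∎

Define
$$\rho=\frac{\ln\tau}{\tau-1}\in(1/\tau,1),\qquad I(\tau)=\rho-1-\ln\rho .$$
The function $I$ is continuous and positive on $(1,\infty)$, and
$$I(\tau)\sim(\tau-1)^2/8\quad(\tau\to1),\qquad I(\tau)\sim\ln\tau\quad(\tau\to\infty).\tag{3}$$

**Corollary 1 (RDMC Protocol: Accuracy).** If $m\le\Delta$ and $\eta=\rho m/\Delta$, then RDMC is $(\Delta,T,e^{-mI(\tau)})$-accurate.

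*Proof:* Let $Y$ be binomial with mean $cm$. The Chernoff bounds [12, Ch. 4] state that $e^{-m(c-1-\ln c)}$ bounds $\Pr[Y\ge m]$ if $c\le1$, and bounds $\Pr[Y\le m]$ if $c\ge1$. Apply them with $c=\rho$ and $c=\tau\rho$. The two exponents agree because $\tau\rho-\rho=\ln\tau$. Now use Theorem 1 with $\Pi=0$. ∎

By (2), with $T=2\Delta$ and $O(\log(1/\varepsilon))$ variables the tracking error is at most $2\Delta\Pi+\varepsilon$, however large $\Delta$ is. The bound for EDMC is $(\Delta+1)\Pi$ with $\Delta+1$ variables.

### B. Cascade Consensus

Let $m\le\Delta$ and $\nu=\Delta+1-m$.

> **Protocol 2: Cascade Dynamic Max-Consensus (CDMC)**
>
> *Parameters:* nondecreasing maps $\phi_\ell,\psi_\ell$, with $\psi_0\equiv+\infty$, and an offset $\varepsilon$. *Output:* $y^i_k=x^{im}_k+\varepsilon$.
>
> *Update, for $\ell=1,\dots,m$:*
> $$x^{i\ell}_{k+1}=\max\Big\{u^i_k,\ X^{i,\ell-1}_k,\ \phi_\ell\big(\min\{X^{i\ell}_k,\psi_{\ell-1}(X^{i,\ell-1}_k)\}\big)\Big\}.$$

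Each variable decays through $\phi_\ell$, and its coarser predecessor caps it through $\psi_{\ell-1}$. We use two tunings.

*Linear tuning.* Put $L=\lfloor T/m\rfloor$ and $\alpha_\ell=\nu^{\ell-1}/L^\ell$. Set $\phi_\ell(x)=x-\alpha_\ell$ and $\psi_\ell(x)=x+\nu\alpha_\ell$. For $m=1$ this is ADMC with a recentered output.

*Grid tuning, for $m=\Delta$.* Put $N=\binom T\Delta$, and call $[0,1)$ a block of type $(0,T-\Delta)$. For $\ell=1,\dots,m$, cut each block of type $(\ell-1,j)$, from right to left, into blocks $[a,b)$ of types $(\ell,j),(\ell,j-1),\dots,(\ell,0)$. A block of type $(\ell,j)$ has length $\binom{m-\ell+j}{j}/N$, and these lengths add up correctly by Pascal's rule.

Let $\Gamma_\ell$ be the set of endpoints of the blocks of types $(\ell,\cdot)$. Let $\phi_\ell(x)$ be the nearest point of $\Gamma_\ell$ strictly below $x$, and $\psi_\ell(x)$ the nearest one strictly above, with $\phi_\ell(0)=0$ and $\psi_\ell(1)=1$.

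**Theorem 2 (CDMC Protocol: Accuracy).**

(a) With the linear tuning and $\varepsilon=\frac12(\nu/L)^m$, CDMC is topical and $(\Delta,T,\varepsilon)$-accurate.

(b) With the grid tuning and $\varepsilon=\frac12\binom T\Delta^{-1}$, CDMC is order-preserving and $(\Delta,T,\varepsilon)$-accurate.

*Proof:* See the Appendix. ∎

## V. Fundamental Limitations

The proofs in this section use only the cycle on $2\Delta+1$ nodes. The bounds therefore hold even if the agents know the graph.

### A. Order-Preserving Protocols

**Theorem 3 (Binomial Lower Bound).** Let $m\le\Delta$, $q=\lfloor\Delta/m\rfloor$ and $g=\lceil(T-\Delta)/q\rceil$. Then
$$\varepsilon_{\rm op}(m,\Delta,T)\ \ge\ \frac12\binom{m+g}{m}^{-1}\ \ge\ \frac12(2e\tau)^{-m}.$$

*Proof:* See the Appendix. ∎

The proof plays the egg-dropping game on the interval of input values. The variables are the eggs, and the $T-\Delta$ spare steps pay for the drops.

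**Corollary 2 (Exact Values).** We have $m_{\rm op}(\Delta,T,0)=\Delta+1$ and
$$\varepsilon_{\rm op}(\Delta,\Delta,T)=\frac12\binom T\Delta^{-1}.$$
If $\Delta$ divides $T$, then also $\varepsilon_{\rm op}(1,\Delta,T)=\Delta/(2T)$.

*Proof:* The lower bounds are instances of Theorem 3. They are attained by EDMC, by Theorem 2(b) and by Theorem 2(a), respectively. ∎

### B. Topical Protocols

**Theorem 4 (Sharp Error for Fixed Memory).** For fixed $m\le\Delta$ and $T\to\infty$,
$$\varepsilon_{\rm top}(m,\Delta,T)=\Big(\frac12+o(1)\Big)\Big(\frac{m(\Delta+1-m)}{T}\Big)^m.$$

*Proof:* See the Appendix. ∎

The linear tuning is thus asymptotically optimal among topical protocols. For $m=\Delta$, Corollary 2 shows that commuting with shifts costs a factor tending to $m^m/m!$ in the error.

The next bound is useful when $T$ is close to $\Delta$.

**Theorem 5 (Short Convergence Times).** If $m\le\Delta/2$, then
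$$\varepsilon_{\rm top}(m,\Delta,T)\ge\tfrac18\exp\big(-64m(\tau-1)^2\big).$$

*Proof:* See the Appendix. ∎

**Corollary 3 (Memory Cost).** For $0<\varepsilon\le1/16$ and all $T>\Delta$,
$$m_{\rm top}(\Delta,T,\varepsilon)=\Theta\Big(\min\Big\{\Delta,\Big\lceil\frac{\ln(1/\varepsilon)}{I(\tau)}\Big\rceil\Big\}\Big),$$
with universal constants. The same holds for $m_{\rm op}$ when $T\ge2\Delta$.

*Proof:* For the upper bound, use Corollary 1 if the ceiling is at most $\Delta$, and EDMC otherwise.

For the lower bound we may assume $1\le m\le\Delta/2$. If $\tau\ge2$, Theorem 3 gives $\ln(1/(2\varepsilon))\le m\ln(2e\tau)$. If $\tau<2$, Theorem 5 gives $\ln(1/(8\varepsilon))\le64m(\tau-1)^2$. In each case the left side is at least $\frac14\ln(1/\varepsilon)$, and the right side is $O(mI(\tau))$ by (3). ∎

**Table I. Summary of the results.**

| Protocol | Variables | Error from step $T$ on | Optimality |
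|---|---|---|---|
| ADMC [1], recentered | $1$ | $\Delta/(2T)$ | exact among order-preserving protocols, if $\Delta$ divides $T$ |
| CDMC, linear | $m\le\Delta$ | $\frac12(\nu/\lfloor T/m\rfloor)^m$ | asymptotically exact among topical protocols, as $T\to\infty$ |
| RDMC | $m\le\Delta$ | $e^{-mI(\tau)}$ | memory within a constant factor, as in Corollary 3 |
| CDMC, grid | $\Delta$ | $\frac12\binom T\Delta^{-1}$ | exact among order-preserving protocols |
| EDMC [1] | $\Delta+1$ | $0$ | fewest variables among exact order-preserving protocols |

## VI. Dynamic Network Size Estimation

In the scheme of [13], extended to open networks in [1], each arriving agent draws $p$ independent numbers $U^{ij}$, uniform on $(0,1)$. With exact maxima, the size estimate is
$$\hat n=-p\Big/\sum_{j=1}^p\ln\max_{i\in V}U^{ij}.$$

We apply the standard Gumbel transformation $u^{ij}=-\ln(-\ln U^{ij})$ and run one copy of RDMC for each $j$. Agent $i$ reports $\hat n^i_k=p/\sum_j\exp(-y^{ij}_k)$. RDMC commutes with increasing affine changes of units, so the agents need not know the range of the inputs.

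**Corollary 4.** Suppose that arrivals do not depend on the draws, and that $Q\ge2$ numbers have been drawn in all up to the last change of the network. Let $\delta\le\Delta$, and tune RDMC as in Corollary 1. With probability at least $1-2/Q$, for all agents and all $k\ge T$ until the next change,
$$\big|\ln(\hat n^i_k/\hat n)\big|\le3e^{-mI(\tau)}\ln Q.$$

*Proof:* Each $u^{ij}$ lies outside $[-\ln(2\ln Q),\,2\ln Q]$ with probability at most $2/Q^2$. If none does, all states stay in this interval, whose length is at most $3\ln Q$. Rescaling Corollary 1 bounds each $|y^{ij}_k-\max_{i'}u^{i'j}|$ by the stated quantity. The claim follows from $\hat n=p/\sum_j\exp(-\max_{i'}u^{i'j})$. ∎

With $T=2\Delta$ and this probability, $O(\log\log Q+\log(1/\zeta))$ variables per sample therefore reproduce the estimate of EDMC within a factor $e^{\pm\zeta}$.

## VII. Numerical Example

Let $\Delta=100$ and $\varepsilon=5\cdot10^{-5}$. The entries below are evaluations of the proved bounds, not simulations.

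| Variables | Sufficient $T$ | Protocol | Necessary $T$ (Theorem 3) |
|---|---|---|---|
| 1 | 1,000,000 | ADMC, recentered | 999,901 |
| 2 | 19,800 | CDMC, linear | 7,051 |
| 4 | 3,880 | CDMC, linear | 576 |
| 20 | 800 | RDMC | 116 |
| 100 | 103 | CDMC, grid | 103 |

A second variable shortens the guaranteed convergence time by a factor of about fifty.

## VIII. Conclusions

ADMC and EDMC are the two ends of a trade-off between memory, time and error in order-preserving max-consensus. For fixed $\Delta$, each additional variable gains one power of $T$ in the error, until exactness becomes possible at $\Delta+1$ variables.

We have not determined the exact value of $\varepsilon_{\rm op}$ for $1<m<\Delta$, nor the order of $m_{\rm op}$ for $T<2\Delta$. We also do not know whether $I(\tau)$ is the exact error exponent of topical protocols when $m$ and $\Delta/m$ are both large.

## Appendix

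In the first two proofs, $\bar x^\ell_k=\max_i x^{i\ell}_k$ and $\bar x^0_k=\bar u_k$.

### Proof of Theorem 1

Let $\beta_t(\ell)=\Pr[\mathrm{Bin}(t,\eta)\ge\ell]$. Then $\beta_t(0)=1$, and for $\ell\ge1$,
$$\beta_0(\ell)=0,\qquad \beta_{t+1}(\ell)=(1-\eta)\beta_t(\ell)+\eta\beta_t(\ell-1).\tag{4}$$

• *Lower estimate.* Put $k'=k-\delta$, and let agent $i^*$ hold the input $r=\bar u_{k'-1}$ at time $k'-1$. We claim that every agent $i$ within distance $t$ of $i^*$ has
$$x^{i\ell}_{k'+t}\ge r(1-\beta_t(\ell)).$$
This is clear for $t=0$. An agent within distance $t+1$ is equal or adjacent to one within distance $t$. So it has $X^{i\ell}_{k'+t}\ge r(1-\beta_t(\ell))$ for $\ell\ge1$, and also for $\ell=0$ because inputs are nonnegative. Now (4) gives the induction step. Take $t=\delta$ and $\ell=m$, and use $\bar u_k-(\delta+1)\Pi\le r\le1$.

• *Upper estimate.* We claim that
$$\bar x^\ell_k\le\bar u_k+\ell\Pi/\eta+1-\beta_k(\ell).$$
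This is clear for $\ell=0$ and for $k=0$. Assume it at time $k$ and let $\ell\ge1$. By (4), the convex combination in the update is at most
$$\bar u_k-\Pi+\ell\Pi/\eta+1-\beta_{k+1}(\ell).$$
This quantity also bounds $u^i_k$, since $\ell/\eta\ge1$. As $\bar u_k-\Pi\le\bar u_{k+1}$, the claim holds at time $k+1$. Take $\ell=m$. ∎

### Proof of Theorem 2

Superscripts on $\phi_\ell$ denote iterates. Both tunings satisfy
$$\phi_\ell(x)\le x,\qquad\psi_\ell(\phi_\ell^\nu(x))\ge x,\qquad\phi_m^\nu(x)\ge x-2\varepsilon.$$
In particular the states stay in $[0,1]^m$. The update is visibly order-preserving, and it is topical under the linear tuning. It suffices to prove $\bar u-2\varepsilon\le x^{im}_k\le\bar u$ for $k\ge T$.

• *Lower estimate.* Let agent $i^*$ hold $\bar u$. We claim that if $i$ is within distance $t\le\nu+\ell-1$ of $i^*$ and $k\ge t+1$, then
$$x^{i\ell}_k\ge\phi_\ell^{\max\{t-\ell+1,\,0\}}(\bar u).$$
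This holds for $t=0$. Assume it for $t$. Let $i$ be within distance $t+1\le\nu+\ell-1$ of $i^*$, and let $k\ge t+1$.

If $t\le\ell-2$, then $x^{i\ell}_{k+1}\ge X^{i,\ell-1}_k\ge\bar u$.

Otherwise $X^{i\ell}_k\ge\phi_\ell^{t-\ell+1}(\bar u)$. Moreover $\psi_{\ell-1}(X^{i,\ell-1}_k)\ge\bar u$. This is trivial for $\ell=1$, and for $\ell\ge2$ it follows from $X^{i,\ell-1}_k\ge\phi_{\ell-1}^\nu(\bar u)$. Hence $x^{i\ell}_{k+1}\ge\phi_\ell^{t-\ell+2}(\bar u)$.

This proves the claim. Taking $t=\Delta$ and $\ell=m$ gives the lower estimate.

• *Upper estimate.* We construct times $t_\ell$ such that $\bar x^\ell_k\le\bar u$ for $k\ge t_\ell$, starting from $t_0=0$. Given $t_{\ell-1}$, put $b_\ell=\min\{1,\psi_{\ell-1}(\bar u)\}$. Induction on $s\ge1$ gives
$$\bar x^\ell_{t_{\ell-1}+s}\le\max\{\bar u,\phi_\ell^s(b_\ell)\}.$$

Under the linear tuning, $b_\ell\le\bar u+L\alpha_\ell$. We can take $t_\ell=t_{\ell-1}+L$, so $t_m=mL\le T$.

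Under the grid tuning we may assume $\bar u<1$. Let $(\ell,j_\ell)$, for $0\le\ell\le m$, be the types of the nested blocks containing $\bar u$. Then $b_\ell$ is the right endpoint of the block of type $(\ell-1,j_{\ell-1})$. For $s=j_{\ell-1}-j_\ell+1$, the point $\phi_\ell^s(b_\ell)$ is the left endpoint of the block of type $(\ell,j_\ell)$, so it is at most $\bar u$. Hence we can take $t_m=m+j_0-j_m\le T$. ∎

### Proof of Theorem 3

Fix a $(\Delta,T,\varepsilon)$-accurate protocol. Put $F_v(x)=f(x,x,x,v)$, using the map for degree two.

By Tarski's theorem [14], a nondecreasing self-map $F$ of $[0,1]^m$ has a greatest fixed point, equal to $\sup\{x:x\le F(x)\}$. Let $\xi(v)$ be that of $F_v$. It is nondecreasing in $v$. Define
$$A(r,t)=F_0^t(\xi(r)),\qquad B(v,t)=F_v^t(\xi(1)).$$
Monotonicity gives the following facts.

- $A(r,t)$ is nondecreasing in $r$, nonincreasing in $t$, and at most $\xi(r)$.
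- $B(v,t)$ is nondecreasing in $v$ and at least $\xi(v)$.
- If $A(r,a)\le B(v,b)$, then $A(r,a+1)\le B(v,b+1)$. We call this *shifting*.

• *Holding and forgetting.* We claim that
$$h(A(r,\Delta))\ge r-\varepsilon,\qquad h(B(v,t))\le v+\varepsilon\quad(t\ge T).\tag{5}$$
Consider the cycle on $2\Delta+1$ nodes, which has diameter $\Delta$. If all inputs are $v$ and all states start at $\xi(1)$, then every state equals $B(v,t)$ at time $t$. This gives the second inequality.

For the first, give one agent the input $r$ and the others the input $0$, and start all states at $\xi(r)$. The states never exceed $\xi(r)$. By induction on $t$, an agent at distance at least $t$ from the distinguished one has state at most $A(r,t)$ at all times $k\ge t$. Apply accuracy at time $T$ to an agent at distance $\Delta$.

• *The game.* Put $N=\binom{m+g}m$. For $0\le i\le m$ and $0\le j\le g$, say that an interval $[v,r]\subseteq[0,1]$ is in *position $(i,j)$* if:

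1. $r-v=\binom{m-i+g-j}{m-i}/N$;
2. $A(r,iq)\le B(v,(i+j)q)$;
3. at least $i$ coordinates $\ell$ satisfy $A_\ell(r,iq)\le\xi_\ell(v)$.

The interval $[0,1]$ is in position $(0,0)$. Let $[v,r]$ be in position $(i,j)$ with $i<m$ and $j<g$. By Pascal's rule there is $w\in(v,r)$ such that $[w,r]$ has the length required for $(i+1,j)$, and $[v,w]$ has the length required for $(i,j+1)$. Shifting condition 2 gives
$$A(r,(i+1)q)\le B(v,(i+j+1)q).\tag{6}$$
Let $J$ be the set of coordinates in condition 3, and let
$$J'=\{\ell:A_\ell(r,(i+1)q)\le\xi_\ell(w)\}.$$
Then $J\subseteq J'$.

If $J'\ne J$, then $|J'|\ge i+1$. By (6) and the monotonicity of $B$, the interval $[w,r]$ is in position $(i+1,j)$.

If $J'=J$, we show that $[v,w]$ is in position $(i,j+1)$. For $\ell\in J$,
$$A_\ell(w,iq)\le A_\ell(r,iq)\le\xi_\ell(v)\le B_\ell(v,(i+j+1)q).$$
For $\ell\notin J$, by (6),
$$A_\ell(w,iq)\le\xi_\ell(w)<A_\ell(r,(i+1)q)\le B_\ell(v,(i+j+1)q).$$
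These two chains give conditions 2 and 3.

• *End of the game.* We eventually reach $i=m$ or $j=g$, and in both cases $r-v=1/N$. If $i=m$, then
$$A(r,\Delta)\le A(r,mq)\le\xi(v)\le B(v,T).$$
If $j=g$, shifting condition 2 by $\Delta-iq$ steps gives $A(r,\Delta)\le B(v,\Delta+gq)$, where $\Delta+gq\ge T$. In both cases (5) yields $r-\varepsilon\le v+\varepsilon$, that is, $2\varepsilon\ge1/N$.

Finally, $q\ge\Delta/(2m)$ gives $m+g\le m+1+2m(\tau-1)\le2m\tau$. Hence $N\le(e(m+g)/m)^m\le(2e\tau)^m$. ∎

### Preliminaries for Theorems 4 and 5

Fix a topical $(\Delta,T,\varepsilon)$-accurate protocol and put $\sigma=2\varepsilon$. Since $\mathbf 1\ge F_1(\mathbf 1)=F_0(0)+\mathbf 1\ge\mathbf 1$, we have $\xi(1)=\mathbf 1$. Define
$$z(t)=F_0^t(\mathbf 1)=A(1,t)=B(0,t),\qquad d(t)=\mathbf 1-z(t),\qquad\mu(t)=d(t+1)-d(t)\ge0.$$
For $t\le k$, let
$$\Phi(t,k)=\min_\ell\{d_\ell(t)+z_\ell(k)\}\in[0,1].$$
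This function is nondecreasing in $t$ and nonincreasing in $k$, and $\Phi(t,t)=1$.

With $c=1-\Phi(t,k)\ge0$ we have $z(t)\le z(k)+c\mathbf 1$. Therefore
$$z(t+1)\le F_c(z(k)+c\mathbf 1)=z(k+1)+c\mathbf 1,\qquad h(z(t))\le h(z(k))+c.$$
Together with (5), these give
$$\Phi(t+1,k+1)\ge\Phi(t,k),\qquad\Phi(\Delta,T)\le\sigma.\tag{7}$$
If $k>t$ and $j$ attains the minimum in $\Phi(t,k)$, then $d_j(t)\le\Phi(t,k)$, and
$$\Phi(t,k-1)-\Phi(t,k)\le\Phi(t+1,k)-\Phi(t,k)\le\mu_j(t).\tag{8}$$
For $t<\Delta$, we call $\Phi(t,t),\dots,\Phi(t,T)$ *row $t$*. It descends from $1$ to a value at most $\sigma$, and (8) bounds each of its steps.

### Proof of Theorem 4

The upper bound is Theorem 2(a). For the lower bound, take protocols along a sequence $T\to\infty$ with $T^m\sigma\to c<\infty$. We show that $c\ge(m\nu)^m$. Implied constants do not depend on $T$.

• *Separation of scales.* Let $D_1(t)\ge\dots\ge D_m(t)$ be the sorted coordinates of $d(t)$, and let $D_0\equiv1$. We claim that
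$$D_{\ell-1}(t)\le\sigma+TD_\ell(t+1)\qquad(1\le\ell\le m,\ t<\Delta).\tag{9}$$
We may assume $D_\ell(t+1)<D_{\ell-1}(t)$. The $\ell-1$ largest coordinates at time $t$ are then the only ones that exceed $D_\ell(t+1)$ at time $t+1$. So $d_j(t)<D_{\ell-1}(t)$ implies $\mu_j(t)\le D_\ell(t+1)$. By (8), every step of row $t$ that lands below $D_{\ell-1}(t)$ has length at most $D_\ell(t+1)$. There are at most $T$ steps, which proves (9).

We have $D_m(\Delta)\le\Phi(\Delta,T)\le\sigma$. Applying (9) with decreasing $\ell$ gives $D_\ell(t)=O(T^{-\ell})$ for $t\le\nu+\ell-1$. Applying it with increasing $\ell$ gives $D_\ell(\ell)\ge(1-o(1))T^{-\ell}$.

For large $T$ we can now number the coordinates one at a time so that $d_\ell(\ell)=D_\ell(\ell)$. Indeed, once coordinates $1,\dots,\ell-1$ are numbered, they are at least $(1-o(1))T^{1-\ell}$ from time $\ell-1$ on. So they are the $\ell-1$ largest for $\ell-1\le t\le\nu+\ell-1$, and the others are at most $D_\ell(t)$. With this numbering, $d_m(\Delta)\le\sigma$ and
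$$d_\ell(t)\ge(1-o(1))T^{-\ell}\quad(t\ge\ell),\qquad d_\ell(t)=O(T^{-\ell})\quad(t\le\nu+\ell-1).\tag{10}$$

• *Time spent on each scale.* Pass to a subsequence along which
$$T^\ell\mu_\ell(\ell-1+s)\to a_{\ell s}\in[0,\infty)\qquad(1\le\ell\le m,\ 0\le s<\nu).$$
Then $\sum_sa_{ms}\le c$. Put $a_{0s}=1/\nu$ and $b_{\ell s}=\sum_{s'\le s}a_{\ell-1,s'}$.

Fix $\zeta>0$ and a pair $(\ell,s)$, and let $t=\ell-1+s<\Delta$. Let $K_{\ell s}$ be the set of $k\in\{t+1,\dots,T\}$ such that $\Phi(t,k)$ lies in the window
$$W_{\ell s}=\big((b_{\ell s}-a_{\ell-1,s}+\zeta)T^{1-\ell},\ (b_{\ell s}-\zeta)T^{1-\ell}\big).$$
For every $j<\ell$ we have $d_j(t)\ge(b_{\ell s}-o(1))T^{1-\ell}$. For $j=\ell-1$ this follows by summing increments, and for smaller $j$ it follows from (10).

So, for large $T$, whenever $\Phi(t,k)$ is below the top of the window, its minimum is attained at some $j\ge\ell$. By (8) and (10), the step landing there has length at most $(a_{\ell s}+o(1))T^{-\ell}$, and
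$$\Phi(t,k)=Z_\ell(k)+O(T^{-\ell}),\qquad\text{where } Z_\ell(k)=\min_{j\ge\ell}z_j(k).\tag{11}$$
Row $t$ crosses the whole window, since $b_{1s}\le1$ and $\sigma=O(T^{-m})$. Hence
$$(|K_{\ell s}|+1)(a_{\ell s}+o(1))\ge T(a_{\ell-1,s}-2\zeta).\tag{12}$$

• *The times add up.* For large $T$ the sets $K_{\ell s}$ are pairwise disjoint. For equal $\ell$, this follows from (11), because the windows are at least $2\zeta T^{1-\ell}$ apart. For $\ell<\ell'$, a common element $k$ would have $Z_\ell(k)\ge\frac\zeta2T^{1-\ell}$ and $Z_{\ell'}(k)=O(T^{1-\ell'})$. This contradicts $Z_\ell\le Z_{\ell'}$.

Thus $\sum|K_{\ell s}|\le T$. Let $T\to\infty$ and then $\zeta\to0$ in (12). We obtain $a_{\ell s}\ge a_{\ell-1,s}>0$, by induction on $\ell$, and $\sum_{\ell,s}a_{\ell-1,s}/a_{\ell s}\le1$. Two applications of the arithmetic–geometric mean inequality give
$$1\ge m\nu\prod_{s=0}^{\nu-1}(\nu a_{ms})^{-1/(m\nu)}\ge m\nu\Big(\sum_sa_{ms}\Big)^{-1/m}.$$
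Therefore $c\ge\sum_sa_{ms}\ge(m\nu)^m$. ∎

### Proof of Theorem 5

By Theorem 3, $\sigma>0$, and we may assume $\sigma<1/4$. Put $G=T-\Delta$ and $\kappa=8G/\Delta$.

For each coordinate $\ell$ whose $z_\ell$ reaches $1/2$ or less, let $M_\ell$ be the first time at which it does. Let $\mathcal S$ be the set of pairs $(\ell,t)$ with $t\ge0$ and $M_\ell-2G\le t<M_\ell$. Then $|\mathcal S|\le2Gm$. To each pair we attach the slope
$$\theta(\ell,t)=\min_{t<b\le M_\ell}\frac{d_\ell(b)-d_\ell(t)}{b-t}.$$
We show that many pairs have slopes in each of many disjoint ranges.

• *One range.* Fix $\lambda$ with $\sigma\le\lambda G<1/4$, and define
$$\Psi(t)=\min_{k\ge t}\{\Phi(t,k)+\lambda(k-t)\}.$$
By (7), $\Psi$ is nondecreasing, and $0\le\Psi(t)\le2\lambda G<1/2$ for $t\le\Delta$.

For each $t\in\{0,\dots,\Delta\}$, choose a minimizing time $k_t$ and a minimizing coordinate $\ell_t$. Write $\ell=\ell_t$. Then $d_\ell(t)<1/2$, $z_\ell(k_t)<1/2$ and $k_t-t\le2G$. Hence
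$$t<M_\ell\le k_t\le t+2G,$$
and so $(\ell,t)\in\mathcal S$.

For $t<b\le M_\ell$, using the pair $(\ell,k_t)$ in $\Psi(b)$ gives
$$0\le\Psi(b)-\Psi(t)\le d_\ell(b)-d_\ell(t)-\lambda(b-t).$$
Thus $\theta(\ell,t)\ge\lambda$.

If also $\ell_b=\ell$ for some $b\in(t,\Delta]$, then $b<M_\ell$. Using the pair $(\ell,k_b)$ in $\Psi(t)$ gives
$$\Psi(b)-\Psi(t)\ge(\theta(\ell,t)-\lambda)(b-t).\tag{13}$$

Call $t$ *steep* if $\Psi(b)-\Psi(t)\ge\kappa\lambda(b-t)$ for some $b\in(t,\Delta]$. As in the rising sun lemma, we cover the steep times by disjoint such intervals $[t,b)$, always starting from the first steep time not yet covered. The number of steep times is therefore at most $\Psi(\Delta)/(\kappa\lambda)\le\Delta/4$.

At most $m\le\Delta/2$ times $t$ are the last occurrence of their coordinate $\ell_t$. More than $\Delta/4$ times are thus neither steep nor last. By (13), each of them gives a pair in $\mathcal S$ with slope in $[\lambda,(1+\kappa)\lambda)$.

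• *Counting the ranges.* Take $\lambda=(1+\kappa)^j\sigma/G$ for all integers $j\ge0$ with $(1+\kappa)^j<1/(4\sigma)$. This gives at least $\kappa^{-1}\ln(1/(4\sigma))$ disjoint ranges. Since $\mathcal S$ and $\theta$ do not depend on $\lambda$,
$$\frac{\Delta}{4\kappa}\ln\frac1{4\sigma}\le2Gm.$$
Equivalently, $\ln(1/(8\varepsilon))\le64mG^2/\Delta^2=64m(\tau-1)^2$. ∎
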